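# The Sharp Last-Iterate Exponent of Stochastic Mirror Descent for Convex and Smooth Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The first last-iterate bounds for Stochastic Gradient Descent (SGD) on convex $L$-smooth losses without a uniform variance assumption contain a factor $T^\phi$, where $\phi$ depends on the constant step-size $\gamma$. This factor was recently reduced to a power of $\ln T$. We show that the reduction does not survive an arbitrarily small perturbation of the Euclidean geometry. For stochastic mirror descent with i.i.d. samples, a fixed $\gamma L\in(0,2)$, and a 1-strongly convex, $\kappa$-smooth mirror map with $\kappa>1$, the worst-case exponent over problems, mirror maps and dimensions is exactly
$$\phi_\kappa=\frac{2\gamma L}{2+\gamma L+(2-\gamma L)/\sqrt\kappa}.$$
Our upper and lower bounds match up to a factor $T^{o(1)}$, for both the bias and the variance term. As $\kappa$ decreases to 1 the exponent tends to $\gamma L/2$, whereas it is zero for SGD itself.

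## 1 Introduction

We are interested in minimizing $f=\mathbb E_{i\sim\mathcal D}[f_i]$ over a Hilbert space $\mathcal H$, where every loss $f_i$ is convex and $L$-smooth. Given a step-size $\gamma>0$, i.i.d. indices $i_t\sim\mathcal D$ and a mirror map $h$, stochastic mirror descent computes
$$\nabla h(x_{t+1})=\nabla h(x_t)-\gamma\nabla f_{i_t}(x_t).\tag{SMD}$$
We take $h$ to be 1-strongly convex and $\kappa$-smooth. The case $\kappa=1$ is SGD, and $\kappa-1$ measures the size of the perturbation.

**Last iterates without variance assumptions.** Let $D=\|x_0-x_*\|$ and $\sigma_*^2=\mathbb E\|\nabla f_i(x_*)\|^2$, where $x_*$ is a minimizer. For SGD with $\gamma L<1$, Garrigos et al. (2025) proved
$$\mathbb E[f(x_T)-\inf f]\lesssim T^{\phi}\Big(\frac{D^2}{\gamma T}+\gamma\sigma_*^2\ln T\Big),\qquad \phi=\frac{2\gamma L}{1+\gamma L},\tag{1}$$
with a constant depending on $\gamma L$. Attia et al. (2025) obtained $\phi=\gamma L/2$ for all $\gamma L<2$. The factor $T^\phi$ is bounded when $\gamma L=O(1/\ln T)$. For a fixed step-size, however, it lets the last iterate be polynomially worse than the average.

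Schliserman and Koren (2026) then removed this factor, and proved the bound $(D^2/(\gamma T)+\gamma\sigma_*^2)\ln^3(eT)$, again up to a constant depending on $\gamma L$. They couple two runs of SGD and use the nonexpansiveness of a gradient step.

**Beyond the Euclidean geometry.** The proof of (1) is less tied to the geometry. Its telescoping step replaces a squared weight $p_t^2$ by $p_t$, and so only uses the convexity of the squared distance, a property shared by all Bregman divergences. This suggests that $T^\phi$ might describe something real, which SGD avoids only because its geometry is exactly Euclidean.

We show that this is the case, and we find the exponent. Fix $\gamma L\in(0,2)$ and $\kappa>1$.

- A bound of the form (1) holds for (SMD) with the exponent $\phi_\kappa$.
- For every $\theta\in(0,\phi_\kappa)$ and every horizon $T$, there are a finite sum and a mirror map, in high dimension, for which (SMD) *started at a minimizer* has an expected gap of order at least $\gamma\sigma_*^2T^\theta$.
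- Under interpolation ($\sigma_*=0$), a similar example has an expected gap of order at least $D^2/(\gamma T^{1-\theta})$.

The exponent in (1) can therefore be lowered to $2\gamma L/(2+\gamma L)$ for all $\kappa$ at once, and no further. No bound valid for all mirror maps with some fixed $\kappa>1$ can reach the exponent $\gamma L/2$. Our lower bounds do not concern $\kappa=1$, where they would be false.

**Note on related work.** Our upper bound uses the moving comparison point of Zamani and Glineur (2023), which Liu and Zhou (2023) extended to mirror descent under bounded variance. We combine it with variance transfer, as in Garrigos et al. (2025), and with the strengthened convexity inequality used by Attia et al. (2025).

The deterministic part of our example is modelled on the nonsmooth examples of Harvey et al. (2019) and Zamani and Glineur (2023). The main work is to realize it with i.i.d. smooth convex losses. Vansover-Hager et al. (2026) showed that well-conditioned mirror maps can amplify initial perturbations exponentially, so nonexpansiveness is not available. Their result concerns stability, while ours concerns function values. For Euclidean methods with uniformly bounded variance, the exact worst case carries only a logarithm; see Condat and Richtárik (2026) and the references therein.

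## 2 Problem setting and main assumptions

**Assumption 2.1 (Convex and smooth problem).** Every $f_i:\mathcal H\to\mathbb R$ is convex with $L$-Lipschitz gradient, and depends measurably on $i$. The function $f=\mathbb E[f_i]$ is finite and has a minimizer $x_*$, and $\sigma_*^2=\mathbb E\|\nabla f_i(x_*)\|^2<\infty$.

**Assumption 2.2 (Mirror map).** The function $h:\mathcal H\to\mathbb R$ is 1-strongly convex with $\kappa$-Lipschitz gradient, where $1\le\kappa<\infty$.

Then $\nabla h$ is a bijection with Lipschitz inverse. The initial point $x_0$ is deterministic, so the iterates of (SMD) are well defined and square integrable. We write
$$B(z,x)=h(z)-h(x)-\langle\nabla h(x),z-x\rangle,\qquad \omega=\frac1{\sqrt\kappa},\qquad \phi_\kappa=\frac{2\gamma L}{2(1+\omega)+\gamma L(1-\omega)}.$$

## 3 Main results

**Theorem 3.1 (Upper bound).** Under Assumptions 2.1 and 2.2, if $\gamma L\in(0,2)$ and $T\ge1$, then
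$$\mathbb E[f(x_T)-\inf f]\le C\,T^{\phi_\kappa}\left(\frac{B(x_*,x_0)}{\gamma(2-\gamma L)T}+\frac{\gamma\ln(T+1)}{(2-\gamma L)^2}\,\sigma_*^2\right),$$
where $C$ is a universal constant.

Our main result is that the exponent cannot be lowered in either term.

**Theorem 3.2 (Lower bound).** Let $\gamma L\in(0,2)$, $\kappa>1$ and $\theta\in(0,\phi_\kappa)$. There is $c_0=c_0(\gamma L,\kappa,\theta)>0$ with the following property. For every $T\ge1$, each statement below holds for some uniform finite sum and some mirror map, in finite dimension, satisfying Assumptions 2.1 and 2.2.

(a) We have $x_0=x_*$ and $\|\nabla f_i(x_*)\|=\sigma_*>0$ for all $i$. With probability at least $1/2$,
$$f(x_T)-\inf f\ge c_0\,\gamma\sigma_*^2\,T^\theta.$$

(b) We have $\sigma_*=0$ and $x_0\ne x_*$. With probability at least $1/2$,
$$f(x_T)-\inf f\ge c_0\,\frac{B(x_*,x_0)}{\gamma\,T^{1-\theta}}.$$

These examples depend on the horizon. In infinite dimension, a single example attains the exponent.

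**Corollary 3.3 (Divergence on a single problem).** Let $\gamma L\in(0,2)$ and $\kappa>1$. There are a problem and a mirror map on $\ell^2$, satisfying Assumptions 2.1 and 2.2, for which (SMD) started at a minimizer satisfies
$$\limsup_{T\to\infty}\frac{\ln\mathbb E[f(x_T)-\inf f]}{\ln T}=\phi_\kappa,\qquad\text{while}\qquad \sup_T\ \mathbb E\Big[f\Big(\frac1T\sum_{t<T}x_t\Big)\Big]<\infty.$$

**Remark 3.4 (About the discontinuity at $\kappa=1$).** Take $\gamma L=1$ and $\sigma_*=0$. For $\kappa>1$, the worst-case rate is
$$T^{-\frac{\sqrt\kappa+1}{3\sqrt\kappa+1}+o(1)}.$$
It ranges from $T^{-1/2}$ as $\kappa\downarrow1$ to $T^{-1/3}$ as $\kappa\to\infty$. At $\kappa=1$ it is $\tilde O(1/T)$, by Schliserman and Koren (2026, Theorem 1).

**Remark 3.5 (About the scope of the lower bound).** The mirror map is built together with the losses, so we claim nothing about a prescribed map such as the entropy. The constant $c_0$ is very small, and we do not control it as $\theta\to\phi_\kappa$, $\kappa\to1$ or $\gamma L\to0$. In particular, Theorem 3.2 does not address step-sizes that vanish with the horizon.

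## 4 Proofs of the main results

Replacing $(f_i,\gamma)$ by $(f_i/L,\gamma L)$, we assume from now on that $L=1$. Our main tool is convex interpolation. For $\kappa>1$, define the *slack* between two triples $(x,y,H)$ and $(x',y',H')$ in $\mathbb R^d\times\mathbb R^d\times\mathbb R$ by
$$S=H-H'-\langle x',y-y'\rangle-\frac12\|x-x'\|^2-\frac{\|(y-x)-(y'-x')\|^2}{2(\kappa-1)}.\tag{2}$$
It is additive over orthogonal blocks of coordinates, once $H$ is split among the blocks.

**Lemma 4.1 (Interpolation).**

(i) A finite family of triples $(x,g,F)$ consists of points, gradients and values of a convex $\Lambda$-smooth function on $\mathbb R^d$ if and only if every ordered pair satisfies
$$F'-F-\langle g,x'-x\rangle\ge\frac1{2\Lambda}\|g-g'\|^2.\tag{3}$$

(ii) If $S\ge0$ for every ordered pair in a finite family of triples $(x,y,H)$, then some $h$ satisfying Assumption 2.2 has $\nabla h(x)=y$ on the whole family.

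*Proof.* Part (i) is Theorem 4 of Taylor et al. (2017). For (ii), apply (i) with $\Lambda=\kappa-1$ to the triples $(x,\ y-x,\ \langle x,y\rangle-H-\frac12\|x\|^2)$. Condition (3) then reads $S\ge0$. Add $\frac12\|\cdot\|^2$ to the resulting function. ∎

The necessity of (3) is classical, and holds in any Hilbert space.

### 4.1 Proof of Theorem 3.1: Upper bound

The notation of this subsection is local. Put $x_{-1}=x_*$. With $i\sim\mathcal D$ independent of the iterates, let
$$r_t=\mathbb E[f(x_t)-\inf f],\qquad u_t=\big(\mathbb E\|\nabla f_i(x_t)-\nabla f_i(x_*)\|^2\big)^{1/2},\qquad d_t=r_t-\tfrac12u_t^2.$$
Inequality (3) gives $d_t\ge0$. Together with the triangle inequality in $L^2$, it also gives, for $-1\le s\le t$,
$$\mathbb E\langle\nabla f(x_t),x_t-x_s\rangle\ge r_t-r_s+\tfrac12(u_t-u_s)^2=d_t-d_s+u_t(u_t-u_s).\tag{4}$$

Fix $\varepsilon>0$ such that $\delta:=1-\gamma(1+\varepsilon)/2>0$, and let $v=\frac\gamma2(1+\varepsilon^{-1})\sigma_*^2$. Young's inequality yields the variance transfer
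$$\tfrac\gamma2\,\mathbb E\|\nabla f_{i_t}(x_t)\|^2\le(1-\delta)u_t^2+v.$$
Strong convexity gives $B(x_t,x_{t+1})\le\frac{\gamma^2}2\|\nabla f_{i_t}(x_t)\|^2$. By the three-point identity, every convex combination $z$ of $x_{-1},\dots,x_t$ therefore satisfies
$$\mathbb E\langle\nabla f(x_t),x_t-z\rangle\le\tfrac1\gamma\mathbb E[B(z,x_t)-B(z,x_{t+1})]+(1-\delta)u_t^2+v.\tag{5}$$

Set $\beta=\omega-1+2/\delta$ and $k_t=4/\delta+\beta(T-t)$. Define averages by $\bar x_{-1}=x_*$ and $\bar x_t=(k_t\bar x_{t-1}+x_t)/(k_t+1)$. Define $\bar u_t$ and $\bar d_t$ in the same way, starting from zero. Define weights by $\alpha_T=1$ and $\alpha_tk_t=\alpha_{t-1}(k_t+1+\omega)$ for $0\le t\le T$.

Lemma A.1 and Bernoulli's inequality give
$$\alpha_tB(\bar x_t,x_t)\le\alpha_t\Big(\frac{k_t}{k_t+1}\Big)^{1+\omega}B(\bar x_{t-1},x_t)\le\alpha_{t-1}B(\bar x_{t-1},x_t).$$
Take $z=\bar x_t$ in (5), use (4), and sum with the weights $\alpha_t$:
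$$\sum_{t=0}^T\alpha_t\big[d_t-\bar d_t+\delta u_t^2-u_t\bar u_t\big]\le\frac{\alpha_{-1}}\gamma B(x_*,x_0)+v\sum_{t=0}^T\alpha_t.\tag{6}$$

We next bound the left side from below. Let $P_t=\bar d_t+\frac12\bar u_t^2$. By the definition of the averages,
$$d_t-\bar d_t=k_t(\bar d_t-\bar d_{t-1}),\qquad u_t\bar u_t\ge\big(1+\tfrac{k_t}2\big)\bar u_t^2-\tfrac{k_t}2\bar u_{t-1}^2.$$
Since $\delta\le1$, the bracket in (6) is at least
$$\tfrac1\delta(\delta u_t-\bar u_t)^2+(k_t+2-2/\delta)P_t-k_tP_{t-1}.$$
Our choice of $\beta$ gives $\alpha_{t+1}k_{t+1}=\alpha_t(k_t+2-2/\delta)$, so the terms in $P_t$ telescope. Using $\bar d_T\ge d_T/(1+4/\delta)$, the left side of (6) is at least
$$\tfrac1\delta(\delta u_T-\bar u_T)^2+(2+2/\delta)P_T\ \ge\ \tfrac\delta2u_T^2+\tfrac12d_T\ \ge\ \tfrac\delta2r_T.$$

It remains to estimate the weights. Let $a=(1+\omega)/\beta<1$. As $\beta\ge1/\delta$, we have $\alpha_{t-1}/\alpha_t\le1-a/(T-t+5)$, and hence $\alpha_{T-n}\le5(n+1)^{-a}$. Moreover,
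$$1-a=\Phi(\gamma(1+\varepsilon)),\qquad\text{where }\ \Phi(\eta)=\frac{2\eta}{2(1+\omega)+\eta(1-\omega)}.$$
The function $\Phi$ is 1-Lipschitz, and $\Phi(\eta)\ge\eta/2$ on $(0,2)$.

Put $N=T+1$ and choose $\varepsilon=(2-\gamma)/(4+2\gamma\ln N)$. Then $\delta\ge(2-\gamma)/4$ and $N^{1-a}\le eN^{\phi_\kappa}$. Finally,
$$v\le\frac{\gamma(3+\gamma\ln N)}{2-\gamma}\sigma_*^2,\qquad\sum_{t=0}^T\alpha_t\le5N^{1-a}\min\Big\{1+\ln N,\ \frac2\gamma\Big\}.$$
Inserting these estimates in (6) proves the theorem. ∎

### 4.2 Lemma: A deterministic trajectory with growing loss

Fix $\gamma,\kappa,\theta$ as in Theorem 3.2, and note that $\theta<1$. The construction has three parameters: $\Sigma\ge1$, $\mu\in(0,1)$ and an integer $K\ge2$. They will be chosen in this order, independently of $T$. In Sections 4.2–4.5, the positive constants $c,C$ depend only on $\gamma,\kappa,\theta$, and not on $\Sigma,\mu,K,T$.

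Let $J=K^2$, $\nu=K^{3J+2}$ and $b=1-\theta/2$. For $0\le j\le t\le T+1$, define
$$\tau_t=T+\nu-t,\qquad\sigma_t=\tau_t^{-\theta/2},\qquad\rho_{j,t}=(\tau_t/\tau_j)^b.$$
The amplitudes $\sigma_t$ increase slowly:
$$0\le\sigma_j^2-\sigma_{j-1}^2\le\sigma_j^2/\nu,\qquad\text{and}\qquad\sigma_j^2\ge\sigma_t^2/2\ \text{ if }\ t-\nu\le j\le t\le T.\tag{7}$$
With $Z=2b^2(1+\omega)(b+\omega\theta/2)/\omega$, set
$$(p,r,q)=Z^{-1/2}\Big(1-\theta,\ \frac\theta2+\omega b,\ \frac\theta2+\frac b\omega\Big),\qquad A=\frac{(q-r)r}2-\frac{(q-r)^2}{2(\kappa-1)},$$
$$\mathcal E(\rho)=\frac{p^2}2-(1-\theta)A+pq\rho+\frac{qr}2\rho^2,\qquad\chi^2=\frac{2\theta(1+\omega)}{\gamma(2-\theta+\omega\theta)}.$$
The hypothesis $\theta<\phi_\kappa$ is equivalent to $\chi^2<1$. Lemma A.2 gives
$$A>0,\qquad\mathcal E(1)=\tfrac12,\qquad\gamma\chi^2\,bq\,(2p/\theta+r)=1.\tag{8}$$

Let $\mathsf c_1,\dots,\mathsf c_{T+1}$ be orthonormal. The *skeleton* is the sequence
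$$x_t^\circ=\sum_{j=1}^t\sigma_j(p+r\rho_{j,t})\mathsf c_j,\qquad y_t^\circ=\sum_{j=1}^t\sigma_j(p+q\rho_{j,t})\mathsf c_j,\qquad H_t^\circ=\sum_{j=1}^t\sigma_j^2\mathcal E(\rho_{j,t}).$$
From time $t$ to $t+1$, the vector $y^\circ_t$ acquires a new coordinate. Since $\sigma_j\rho_{j,t}=\tau_t^b/\tau_j$, its old coordinates decrease by
$$g_t^\circ=q(\tau_t^b-\tau_{t+1}^b)\sum_{j=1}^t\frac{\mathsf c_j}{\tau_j},\qquad\text{where }\ b\sigma_t\le\tau_t^b-\tau_{t+1}^b\le2\sigma_t.\tag{9}$$

**Lemma 4.2.** Let $0\le s,t\le T$ and $\sigma=\sigma_{\max(s,t)}$.

(i) The slack between $(x_t^\circ,y_t^\circ,H_t^\circ)$ and $(x_s^\circ,y_s^\circ,H_s^\circ)$ is at least $-A(\sigma^2+\sigma_0^2|t-s|)$. Each coordinate $j\le\min(s,t)$ contributes a nonnegative amount to it.

(ii) We have $\gamma\chi^2\langle g_t^\circ,x_s^\circ-x_t^\circ\rangle\le\sigma_t(\sigma_s-\sigma_t)+C\sigma^2/\nu$.

*Proof.* (i) Expanding (2), coordinate $j$ contributes $\sigma_j^2$ times
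$$\begin{cases}A(\rho_{j,t}-\rho_{j,s})^2&\text{if }j\le\min(s,t),\\ (1-\theta)A+A\rho_{j,s}^2&\text{if }t<j\le s,\\ -(1-\theta)A+p(q-r)\rho_{j,t}+A\rho_{j,t}^2&\text{if }s<j\le t.\end{cases}$$
This settles the case $t\le s$. If $s<t$, drop the positive term $p(q-r)\rho_{j,t}$ and compare the sums with integrals:
$$\begin{aligned}\frac SA&\ge-\big(\tau_s^{1-\theta}-\tau_t^{1-\theta}+\sigma_t^2\big)+\tau_t^{2b}\Big(\frac1{\tau_t}-\frac1{\tau_s}\Big)+(\tau_s^b-\tau_t^b)^2\Big(\frac1{\tau_s}-\frac1{\tau_0}\Big)\\&=2\tau_t^b(\sigma_t-\sigma_s)-\sigma_t^2-\frac{(\tau_s^b-\tau_t^b)^2}{\tau_0}.\end{aligned}$$
The first term is nonnegative, and $(\tau_s^b-\tau_t^b)^2\le(t-s)^{2-\theta}\le(t-s)\tau_0\sigma_0^2$.

(ii) If $s\ge t$, the left side is nonpositive, because $\rho_{j,s}\le\rho_{j,t}$. Suppose that $s<t$. Another comparison with integrals gives
$$\sum_{j=1}^t\frac{\langle x_t^\circ,\mathsf c_j\rangle}{\tau_j}=\Big(\frac{2p}\theta+r\Big)\sigma_t-\frac{2p}\theta\sigma_0-r\frac{\tau_t^b}{\tau_0}+O\Big(\frac{\sigma_t}\nu\Big).$$
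As $\tau_s\ge\tau_t$, this quantity increases by at least $(2p/\theta+r)(\sigma_t-\sigma_s)-C\sigma/\nu$ between times $s$ and $t$. Conclude with (9) and (8). ∎

### 4.3 From the deterministic trajectory to i.i.d. samples

The new direction of the skeleton depends on the iteration number, which an i.i.d. sample does not know. We therefore let each sample move the iterate along its own direction, and we use three kinds of blocks.

- The *converters* slowly exchange the direction of the sample for the direction $\mathsf c_j$.
- The *record* keeps different histories apart, which creates slack for the mirror map.
- The *marker* identifies the current history, which creates slack for the losses.

Let $M=(T+1)^2$ and $\mathcal I=\{\pm1,\dots,\pm M\}$. Let $\mathsf e_1,\dots,\mathsf e_M$ be orthonormal and orthogonal to the $\mathsf c_j$, and put $\mathsf e_{-i}=-\mathsf e_i$. A *word* is a sequence $w=(w_1,\dots,w_t)$ in $\mathcal I$, with $0\le t\le T+1$, whose letters have distinct absolute values. We write $w|j$ for its prefix of length $j$. The *age* of position $j$ in $w$ is $t-j$.

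Take further orthonormal vectors $\mathsf a_t$ and $\mathsf b_w$, one for each time and one for each word. For a word $w$ of length $t$, let
$$\lambda_w=\sigma_t(\mu\,\mathsf a_t+\mu^2\,\mathsf b_w),\qquad m_w=\lambda_w\ \text{ if }w\neq\emptyset,\qquad m_\emptyset=0.$$

**Record.** Set
$$y_w^R=\gamma\sum_{j=1}^t\mathsf e_{w_j}\otimes\Big(\sqrt{1-\chi^2}\,\sigma_j,\ \ \Sigma\sigma_0,\ \ \tfrac14\lambda_{w|(j-1)}\Big),\qquad x_w^R=\omega y_w^R,\qquad H_w^R=\frac\omega2\|y_w^R\|^2.$$

**Marker.** Set
$$y_w^M=-\frac\gamma2\sum_{j<t}m_{w|j},\qquad x_w^M=y_w^M+m_w,\qquad H_w^M=\tfrac12\|y_w^M\|^2-\tfrac12\|m_w\|^2.$$

**Converters.** There is one converter for each scale $\ell\in\{K,K^2,\dots,K^J\}$. Writing $[z]=\min(1,\max(0,z))$, define three successive ramps
$$U_1(a)=1-\Big[\frac a\ell\Big],\qquad U_2(a)=\Big[\frac{a-\ell}{K\ell}\Big],\qquad U_3(a)=\Big[\frac{a-(K+1)\ell}\ell\Big].$$
Set $H_w^\ell=H_t^\circ$ and
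$$\begin{aligned}x_w^\ell&=\sum_{j=1}^t\sigma_j\Big(U_1(t-j)\,\mathsf e_{w_j}+U_3(t-j)(p+r\rho_{j,t})\,\mathsf c_j\Big),\\ y_w^\ell&=\sum_{j=1}^t\sigma_j\Big(\big(1-U_2(t-j)\big)\mathsf e_{w_j}+U_2(t-j)(p+q\rho_{j,t})\,\mathsf c_j\Big).\end{aligned}$$
Positions of age at least $(K+2)\ell$ agree with the skeleton.

In the orthogonal direct sum of all the blocks, define
$$x_w=\Big(x_w^R,\ x_w^M,\ \big(\tfrac{\gamma\chi}Kx_w^\ell\big)_\ell\Big),\qquad y_w=\Big(y_w^R,\ y_w^M,\ \big(\tfrac{\gamma\chi}Ky_w^\ell\big)_\ell\Big),\qquad H_w=H_w^R+H_w^M+\gamma^2\chi^2H_t^\circ.$$
Note that $x_\emptyset=y_\emptyset=0$. Whenever $wi$ is a word, we prescribe the gradient and the value of $f_i$ at $x_w$ to be
$$g_{w,i}=\frac{y_w-y_{wi}}\gamma,\qquad F_w=\frac12\sigma_t^2+\frac14\|m_w\|^2.\tag{10}$$

In the next two subsections, $w\ne w'$ are words of lengths $t,s\le T$, and $k$ is the length of their longest common prefix. We use the notation
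$$\sigma=\sigma_{\max(s,t)},\qquad n=\max(s,t)-k\ge1,\qquad V=\sum_{j=k+1}^{k+n}\sigma_j^2.$$
By (7),
$$\sigma^2\le\sigma_k^2+V/\nu,\qquad\sigma^2\min(n,K^J)\le2V.\tag{11}$$

### 4.4 Lemma: Existence of the mirror map

**Lemma 4.3.** If $\Sigma$ is large enough, $\mu$ is small enough, and then $K$ is large enough, some $h$ satisfying Assumption 2.2 has $\nabla h(x_w)=y_w$ for all words of length at most $T$.

*Proof.* We bound the slack between $w$ and $w'$ in each block.

*Step 1: the record.* Since $\kappa=\omega^{-2}$, its slack is
$$S^R=\frac{\omega(1-\omega)}{2(1+\omega)}\|y_w^R-y_{w'}^R\|^2.$$
We bound $\gamma^{-2}\|y_w^R-y_{w'}^R\|^2$ from below. At least $|t-s|$ letters of the longer word, all placed after position $k$, have an absolute value absent from the shorter word. The first two components thus contribute at least $|t-s|\big((1-\chi^2)\sigma_k^2+\Sigma^2\sigma_0^2\big)$.

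In the third component, different positions are orthogonal. At position $k+1$, the letters differ or one is missing, which contributes at least $(\mu^2+\mu^4)\sigma_k^2/16$. At each later position $j\le k+n$, the preceding prefixes differ or one term is missing, which contributes at least $\mu^4\sigma_{j-1}^2/16$. Hence
$$S^R\ge c\Big[(\mathbf 1_{s\ne t}+\mu^2)\sigma_k^2+\mu^4V+\Sigma^2\sigma_0^2|t-s|\Big].\tag{12}$$

*Step 2: the marker.* Expanding (2) and using $m_w\perp y_w^M$, we find
$$S^M=\langle m_w,m_{w'}-m_w\rangle+\langle m_w,y_{w'}^M\rangle-\frac{\|m_w-m_{w'}\|^2}{2(\kappa-1)}.$$
The middle term equals $-\frac\gamma2\langle m_w,m_{w'|t}\rangle$ if $s>t$, and is zero otherwise. Every term is therefore $O(\mu^2\sigma^2)$. If $s=t$, the $\mathsf a_t$-components cancel and every term is $O(\mu^4\sigma^2)$. By (11),
$$S^M\ge-C\mu^2(\mathbf 1_{s\ne t}+\mu^2)(\sigma_k^2+V/\nu).\tag{13}$$

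*Step 3: one converter.* Let $S^\ell$ be the slack between $(x_w^\ell,y_w^\ell,H_w^\ell)$ and the same triple for $w'$. All coordinates involved are $O(\sigma)$, and they agree with those of the skeleton except in $O(K\ell)$ places. Lemma 4.2(i) gives
$$S^\ell\ge-CK\ell\sigma^2-C\sigma_0^2|t-s|.\tag{14}$$
We claim that, in addition,
$$S^\ell\ge-Cn^2\sigma^2/\ell\qquad\text{if }n\le\ell.\tag{15}$$

Each position $j\le k$ uses two coordinates, $\mathsf e_{w_j}$ and $\mathsf c_j$, which no other position of either word uses. If its ages in $w$ and $w'$ are both at least $(K+2)\ell$, its contribution is nonnegative by Lemma 4.2(i).

There remain $O(K\ell)$ positions, all of age at most $(K+3)\ell$. For them $1-\rho\le(K+3)\ell/\nu$. Replacing their $\rho$ by 1 changes $S^\ell$ by at most $CK^2\ell^2\sigma^2/\nu\le C\sigma^2/\ell$. After this replacement, each of them contributes $\sigma_j^2/2$ to $H$, by (8).

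Consider first the remaining positions $j\le k$. Their contributions to $H-H'$ cancel. Because the ramps are successive, whenever a coordinate of $y$ differs between the two words, that coordinate of $x$ vanishes in at least one of them. Coordinatewise, this gives $|x'(y-y')|\le|x-x'|\,|y-y'|$. These positions therefore contribute at least
$$-C\sigma^2\sum_{m=1}^3\sum_{a\ge0}\big(U_m(a+|t-s|)-U_m(a)\big)^2\ \ge\ -C\sigma^2n^2/\ell.$$
Indeed, for each ramp, the differences are at most $n/\ell$ in absolute value, and their absolute values sum to at most $n$.

Consider now the positions $j>k$. Their ages are below $n\le\ell$, so $U_2=U_3=0$ and $1-U_1\le n/\ell$. Replacing $U_1$ by 1 costs at most $Cn^2\sigma^2/\ell$. After that, this part of each triple satisfies $x=y$ and $H=\frac12\|y\|^2$, so its slack is exactly zero. This proves (15).

*Step 4: summation.* Use (14) when $\ell<n$ and (15) when $\ell\ge n$. The scales are geometric, so
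$$\sum_{\ell<n}K\ell+\sum_{\ell\ge n}\frac{n^2}\ell\le4K\min(n,K^J).$$
By (11), the $K^2$ converters together contribute
$$\frac{\gamma^2\chi^2}{K^2}\sum_\ell S^\ell\ge-\frac{CV}K-C\sigma_0^2|t-s|.\tag{16}$$
Add (12), (13) and (16). The terms in $\sigma_0^2|t-s|$ have a nonnegative sum when $\Sigma$ is large. So do the terms in $\sigma_k^2$ when $\mu$ is small, and then the terms in $V$ when $K$ is large. Lemma 4.1(ii) concludes. ∎

### 4.5 Lemma: Existence of the losses

**Lemma 4.4.** If $K$ is large enough in terms of $\mu$, then for each $i\in\mathcal I$ there is a convex 1-smooth function $f_i$ such that $f_i(x_w)=F_w$ and $\nabla f_i(x_w)=g_{w,i}$ whenever $wi$ is a word.

*Proof.* Suppose that $wi$ and $w'i$ are words. By Lemma 4.1(i), it suffices to prove that
$$G:=F_{w'}-F_w-\langle g_{w,i},x_{w'}-x_w\rangle-\tfrac12\|g_{w,i}-g_{w',i}\|^2\ge0.$$
The terms $\frac12\sigma_t^2$ of (10) contribute $\frac12(\sigma_s^2-\sigma_t^2)$. We split the rest over three orthogonal groups of coordinates.

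*Coordinates involving $\mathsf e_i$.* Both $x_w$ and $x_{w'}$ vanish there. The gradient equals
$$-\mathsf e_i\otimes\big(\sqrt{1-\chi^2}\,\sigma_{t+1},\ \Sigma\sigma_0,\ \tfrac14\lambda_w\big)\ \text{ in the record},\qquad-\tfrac\chi K\sigma_{t+1}\mathsf e_i\ \text{ in each converter}.\tag{17}$$
We have $\|\lambda_w-\lambda_{w'}\|^2\le2\|m_w-m_{w'}\|^2$, including when one word is empty. The contribution to $G$ is thus
$$-\tfrac12(\sigma_{t+1}-\sigma_{s+1})^2-\tfrac1{32}\|\lambda_w-\lambda_{w'}\|^2\ \ge\ -\tfrac12(\sigma_t-\sigma_s)^2-\tfrac1{16}\|m_w-m_{w'}\|^2-C\sigma^2/\nu.$$
The gradient has no other component in the record.

*The marker.* Here the gradient is $m_w/2$. Recall that $m_w\perp y_w^M$ and $\langle m_w,y_{w'}^M\rangle\le0$. Including the terms $\frac14\|m_w\|^2$ of (10), the contribution is at least $\frac18\|m_w-m_{w'}\|^2$.

*The other coordinates of the converters.* At scale $\ell$, the gradient is $\frac\chi K(g^{(1)}+g^{(2)})$, where
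$$g^{(1)}=\frac1{K\ell}\sum_{j\ge1:\ \ell\le t-j<(K+1)\ell}\sigma_j\big(\mathsf e_{w_j}-(p+q\rho_{j,t+1})\mathsf c_j\big),\qquad g^{(2)}=\sum_{j=1}^tU_2(t-j)\langle g_t^\circ,\mathsf c_j\rangle\mathsf c_j.$$
We have $\|g^{(1)}\|^2\le C\sigma^2/(K\ell)$ and, by (9), $\|g^{(2)}\|^2\le C\sigma^2/\nu$. The same bounds hold for $w'$.

The vector $g^{(1)}$ is orthogonal to $x_w^\ell$, because $U_1=U_3=0$ at the ages concerned. The $\mathsf c$-coordinates of $x_{w'}^\ell$ are nonnegative, and the absolute values of its $\mathsf e$-coordinates sum to at most $\ell\sigma$. Therefore
$$\langle g^{(1)},x_{w'}^\ell-x_w^\ell\rangle\le\sigma^2/K.$$
The inner product $\langle g^{(2)},x_{w'}^\ell-x_w^\ell\rangle$ differs from $\langle g_t^\circ,x_s^\circ-x_t^\circ\rangle$ in $O(K\ell)$ terms, each of size $O(\sigma^2/\nu)$. Sum over $\ell$ and apply Lemma 4.2(ii). The contribution to $G$ is at least $-\sigma_t(\sigma_s-\sigma_t)-C\sigma^2/K$.

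*Conclusion.* The main terms cancel, since
$$\tfrac12(\sigma_s^2-\sigma_t^2)-\tfrac12(\sigma_t-\sigma_s)^2-\sigma_t(\sigma_s-\sigma_t)=0.$$
The $\mathsf b$-coordinate of a longest word among $w,w'$ gives $\|m_w-m_{w'}\|^2\ge\mu^4\sigma^2$. Hence $G\ge(\mu^4/16-C/K)\sigma^2$, which is nonnegative for $K$ large. ∎

### 4.6 Proof of Theorem 3.2: Lower bound

Fix $\Sigma,\mu,K$ so that Lemmas 4.3 and 4.4 apply. These parameters, and hence $\nu$, do not depend on $T$.

*Part (a).* Let $\mathcal D$ be uniform on $\mathcal I$, and let $x_0=0$. The gradient $\nabla f_i(0)=g_{\emptyset,i}$ reduces to (17), which is odd in $i$. So $x_*=0$ minimizes $f$. All the $\nabla f_i(0)$ have the same norm $\sigma_*$, and $0<\sigma_*^2\le(3+\Sigma^2)\sigma_0^2$.

With probability at least $1-T^2/(2M)\ge1/2$, the samples $i_0,\dots,i_{T-1}$ form a word $w$. On this event, (10) and the injectivity of $\nabla h$ give $x_t=x_{w|t}$ for all $t\le T$, by induction. Write
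$$f(x_T)-\inf f=\frac1{2M}\sum_{i\in\mathcal I}\big[f_i(x_w)-f_i(0)-\langle\nabla f_i(0),x_w\rangle\big].$$
Every term is nonnegative. For at least half of the indices, $wi$ is a word, and the term then equals $F_w-F_\emptyset\ge\frac12(\sigma_T^2-\sigma_0^2)$. Consequently,
$$f(x_T)-\inf f\ge\frac{\sigma_T^2-\sigma_0^2}4\ge\frac{(1+T/\nu)^\theta-1}{4(3+\Sigma^2)}\,\sigma_*^2.\tag{18}$$
The ratio $((1+T/\nu)^\theta-1)/T^\theta$ is bounded away from zero over $T\ge1$. This proves (a).

*Part (b).* We trade the noise at the solution for initial distance. Choose $\varepsilon\in(0,1)$ so small that $\theta<\phi_\kappa$ still holds for the step-size $\gamma'=\gamma/(1+\varepsilon)$. Take the construction of (a) for $\gamma'$, call its noise level $\varsigma$, and set
$$\beta=\varsigma/\sqrt T,\qquad z_t=-\gamma'\beta t,\qquad D=2(2+1/\varepsilon)\,\varsigma\sqrt T.$$
Add one coordinate $z$, with mirror map $h(x)+z^2/2$. For the $i$-th loss, prescribe the triples
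$$\big((x_w,z_t),\ (g_{w,i},\beta),\ F_w-F_\emptyset+\beta z_t\big)\ \text{ whenever $wi$ is a word},\qquad\text{and}\qquad\big((0,-D),\ 0,\ -\beta D/2\big).$$

We check (3) with $\Lambda=1+\varepsilon$. It holds between triples of the first kind, since we only added an affine function. For the two ordered pairs involving the last triple, its left side equals
$$F_w-F_\emptyset+\beta z_t+\beta D/2\qquad\text{or}\qquad F_\emptyset-F_w+\langle g_{w,i},x_w\rangle+\beta D/2.$$
We know that $\beta z_t\ge-2\varsigma^2$ and $g_{\emptyset,i}\perp x_w$. By (3) between $w$ and $\emptyset$, and then Young's inequality, both quantities are at least
$$\frac12\|g_{w,i}-g_{\emptyset,i}\|^2+\frac{\varsigma^2}\varepsilon\ \ge\ \frac{\|g_{w,i}\|^2+\beta^2}{2(1+\varepsilon)}.$$

Lemma 4.1(i) now gives convex $(1+\varepsilon)$-smooth losses, all minimized at $x_*=(0,-D)$. Start (SMD) at the origin with step-size $\gamma'$. If the samples form a word $w$, it ends at $(x_w,z_T)$. At least half of the losses exceed their minimum there by $F_w-F_\emptyset$ or more, so (18) holds with $\varsigma$ in place of $\sigma_*$.

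Finally, $B(x_*,x_0)=D^2/2=2(2+1/\varepsilon)^2\varsigma^2T$. Dividing the losses by $1+\varepsilon$ gives 1-smooth losses with the same trajectory for the step-size $\gamma$. This proves (b). ∎

### 4.7 Proof of Corollary 3.3: A single problem

Replacing $f_i$ and $h$ by $a^2f_i(\cdot/a)$ and $a^2h(\cdot/a)$ multiplies the iterates and $\sigma_*$ by $a$. The noise level in Theorem 3.2(a) can therefore be prescribed.

Let $\theta_n>0$ increase strictly to $\phi_\kappa$. Apply Theorem 3.2(a) with exponent $\theta_{n+1}$ and $\sigma_*^2=2^{-n}$, at a horizon $T_n\ge n$ so large that the expected gap is at least $T_n^{\theta_n}$. Normalize the losses and the mirror map to vanish at the origin.

Form the Hilbert direct sum of these examples, with independent indices. The series defining the losses and the mirror map converge, because their $n$-th terms are bounded in absolute value by $2^{-n/2}\|x^{(n)}\|+\frac\kappa2\|x^{(n)}\|^2$. Assumptions 2.1 and 2.2 hold, and (SMD) acts on each summand separately. The gaps add up, so the limit superior is at least $\phi_\kappa$. Theorem 3.1 gives the reverse inequality.

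For the average, use the notation of Section 4.1 with a fixed $\varepsilon$. Inequalities (4) and (5) with $z=x_*=x_0$ give $\frac1T\sum_{t<T}r_t\le v/\delta$, and Jensen's inequality concludes. ∎

## 5 Conclusion

For i.i.d. convex smooth losses, a fixed step-size $\gamma L\in(0,2)$ and any $\kappa>1$, the worst-case last iterate of (SMD) loses a factor $T^{\phi_\kappa+o(1)}$ compared with the ergodic bound. The polynomial factor in the first analyses of SGD can thus be removed only by an argument that fails under arbitrarily small perturbations of the mirror map.

Three questions remain open. The first is whether the lower bound holds at $\theta=\phi_\kappa$. The second is whether a power of $T$ is lost in a fixed dimension, or with a fixed number of losses. The third is which exponent holds for classical mirror maps such as the entropy.

## A Appendix: Technical inequalities

The first lemma amounts to saying that the symmetry coefficient of $h$, in the sense of Bauschke et al. (2017), is at least $\omega$. We do not claim it as new.

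**Lemma A.1.** Under Assumption 2.2, for all $x,z\in\mathcal H$ and $\pi\in[0,1]$,
$$B(x+\pi(z-x),x)\le\pi^{1+\omega}B(z,x).$$

*Proof.* Call the left side $\varphi(\pi)$. Then $\varphi(0)=\varphi'(0)=0$, the derivative $\varphi'$ is Lipschitz, and $\|z-x\|^2\le\varphi''\le\kappa\|z-x\|^2$ almost everywhere. We have
$$\pi\varphi'(\pi)-(1+\omega)\varphi(\pi)=\int_0^\pi\big((1+\omega)s-\omega\pi\big)\varphi''(s)\,ds.$$
The positive and negative parts of the weight have integrals $\frac{\pi^2}{2(1+\omega)}$ and $\frac{\omega^2\pi^2}{2(1+\omega)}$. Since $\kappa\omega^2=1$, the right side is nonnegative. Hence $\varphi(\pi)/\pi^{1+\omega}$ is nondecreasing. ∎

**Lemma A.2.** The relations (8) hold.

*Proof.* Put $a=1-\theta$ and $b'=\theta/2$, so that $b+b'=1$, $a+b'=b$ and $a+b'^2=b^2$. We have $\sqrt Z(q-r)=b(\omega^{-1}-\omega)=\omega b(\kappa-1)$. This gives
$$2ZA=bb'(\omega^{-1}-\omega)>0.$$
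Collecting powers of $\omega$,
$$2Z\mathcal E(1)=a^2-abb'(\omega^{-1}-\omega)+\Big(b'+\frac b\omega\Big)(2a+b'+\omega b)=\frac{2b^3}\omega+2b^2+2b^2b'\omega=Z.$$
Finally, $\sqrt Z(p+b'r)=b(b+\omega b')$ and $\sqrt Z\,q=(b+\omega b')/\omega$. Therefore
$$bq\Big(\frac p{b'}+r\Big)=\frac{b+\omega b'}{2b'(1+\omega)}=\frac1{\gamma\chi^2}.\qquad∎$$
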